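# What Few-Shot Examples Can Add Up To: Contextualized Keys and the Limits of In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Function vectors (FVs) in language models are close to weighted sums of per-example vectors. Interaction between examples improves them mainly through the attention weights. We determine how general this mechanism is, for causal softmax transformers of bounded depth and unlimited width with arbitrary Lipschitz MLPs.

Suppose that the head count, Lipschitz constants, logit scale and number of positional codes are subpolynomial in the prompt length. We prove that a task family is learnable in context at a polynomial rate **if and only if its Littlestone dimension $d$ is finite**. Every such family is learned at rate $O(1/n)$ by an additive FV in which only the Keys depend on context. Depth $2d+1$ suffices, and some families require depth $\lfloor d/2\rfloor$. Context in the Keys is also necessary: without it, a family with $d=4$ is unlearnable at every constant depth, under any positional encoding.

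## 1. Introduction

In-context learning (ICL) is mediated in part by a function vector, a task representation that transfers to new queries (Todd et al., 2024; Hendel et al., 2023). Wang et al. (2026) study how it is assembled. They find that it is approximately additive over examples and that informative examples receive more attention. They also find that *contextualization*, the flow of information between examples, helps more consistently through Queries and Keys than through Values. Their theorem covers two tasks and one layer, and does not involve contextualization.

It is therefore open whether this mechanism is special to simple tasks. Could a deep transformer learn more by rewriting Values, or by not forming an FV at all? Is contextualization ever necessary? We answer these questions for arbitrary binary task families.

1. Every family of finite Littlestone dimension has an additive FV built by contextualizing one bit of each Key. (Section 3)
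2. With subpolynomially many positional codes, no bounded-depth transformer of subpolynomial scale learns any other family at a polynomial rate. The worst-case depth for dimension $d$ is $\Theta(d)$. (Section 4)
3. Even with unrestricted positional codes, some learnable families need context in the Keys, and none needs it in the Values. (Section 5)

The main technical result is the lower bound in item 2. It has no dependence on width or numerical precision.

## 2. Background and Preliminaries

### 2.1 In-Context Learning

A task family is a set $\mathcal G$ of maps $g:\mathcal X\to\{-1,1\}$. A prompt consists of a start token $z_0=\mathrm{BOS}$, examples $z_i=(x_i,y_i)$ with $y_i=g(x_i)$ for $1\le i\le n$, and a query $z_{n+1}=(x_{n+1},?)$. The **risk** of a model with prediction $\hat y$ is

$$\sup_{g\in\mathcal G,\ \mu}\ \mathbb E\big(\hat y-g(x_{n+1})\big)^2,$$

where the inputs are i.i.d. from a finitely supported distribution $\mu$.

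The **Littlestone dimension** $\mathrm{Ldim}(\mathcal G)$ is the largest depth of a complete binary tree, with inputs at its nodes and labels $\pm1$ on the two outgoing edges, in which every path agrees with some task. It equals the optimal mistake bound in online prediction (Littlestone, 1988), and is at most $\log_2|\mathcal G|$. Thresholds on an infinite ordered set have VC dimension one and infinite Littlestone dimension.

Our running example is the family $\mathcal S_d$. Let $\mathbb F$ be the algebraic closure of $\mathbb F_2$ and let $\mathcal X=\mathbb F^{3d}$. A task in $\mathcal S_d$ is positive exactly on a linear subspace of dimension at most $d$. We have $\mathrm{Ldim}(\mathcal S_d)=d$: any $d$ independent vectors are shattered, and predicting by the span of the positive examples makes at most $d$ mistakes.

### 2.2 Model

We follow the theoretical model of Wang et al. in giving each example one position and treating MLPs as general functions of bounded slope. We allow $T\ge1$ layers with up to $m$ heads each.

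Position $i$ has a fixed code $\pi_i\in\{1,\dots,P\}$ and initial state $h_i^0=e(z_i,\pi_i)$ in a real Hilbert space of any dimension. Each head has maps $Q,K,V$ into the unit ball. In layer $t$ it outputs

$$o_i=\sum_{j\le i}a_{ij}V(h_j^{t-1}),\qquad a_{ij}\propto\exp\big(\beta\langle Q(h_i^{t-1}),K(h_j^{t-1})\rangle\big),$$

where $\beta\ge0$. The new state is $h_i^t=\Phi_t(h_i^{t-1},o_i^{(1)},\dots,o_i^{(m)})$, and the prediction is $\hat y=\phi(h^T_{n+1})$.

We assume that $\|e\|\le L$ and that $Q,K,V,\Phi_t,\phi$ are $L$-Lipschitz, using the sum of norms for the arguments of $\Phi_t$. They are otherwise arbitrary. The model has **scale** $\Gamma$ if

$$\Gamma\ge\max\{10,\ m,\ L,\ \beta,\ \log(n+1)\}.$$

Logits of order $\log n$ already let a head concentrate on a single example (Chiang and Cholak, 2022).

We call $\mathcal G$ **learnable** if, for some fixed $T$ and $c>0$, there are depth-$T$ models of scale $n^{o(1)}$ with risk $O(n^{-c})$. The models may depend on $n$. If they also satisfy $P=n^{o(1)}$, then $\mathcal G$ is learnable **with coarse positions**. This includes models with no positional encoding or a periodic one.

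### 2.3 Contextualized and Context-Free Pathways

Keys or Values are **context-free** if, in every layer, the vector that a position presents to other positions depends only on its own token and position.

A model is **Key-only** if it has one head per layer, no positional encoding, a constant Query, and Values $\psi(z_j)$ for a single fixed map $\psi$. Its prediction must also be a function of $x_{n+1}$ and the last head's output

$$v_{\mathrm{FV}}=\sum_j a_{n+1,j}\,\psi(z_j).$$

## 3. Every online-learnable family has an additive FV built by Keys alone

**Theorem 3.1.** *If $\mathrm{Ldim}(\mathcal G)\le d$ with $d\ge1$, there is a Key-only model with depth $2d+1$, $L=O(d^2)$ and $\beta=\log\big(8(d+2)^2(n+1)\big)$ whose risk is at most*

$$\frac{2d(d+1)}{n+1}.$$

*Only $\beta$ depends on $n$.*

The Key of an example records whether the FV of the preceding examples would have mispredicted it. At most $d$ examples are selected this way. The final FV is, up to a small error, the average of their Values and that of BOS. It can be transferred to any other query without changing the model's prediction there. Appendix B gives the proof.

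## 4. With coarse positions, nothing else is learnable

**Theorem 4.1.** *Suppose that $\mathrm{Ldim}(\mathcal G)=\infty$, or that $\mathcal G=\mathcal S_d$ with $d\ge2T+2$. For every $n$, every depth-$T$ model of scale $\Gamma$ with $P\le\Gamma$ has risk at least*

$$\Gamma^{-27T^2}.$$

For fixed $T$ and $\Gamma=n^{o(1)}$, this bound is $n^{-o(1)}$. Combining it with Theorem 3.1 gives our main result.

**Theorem 4.2.** *For every binary task family $\mathcal G$, the following are equivalent:*

1. *$\mathcal G$ is learnable with coarse positions.*
2. *$\mathrm{Ldim}(\mathcal G)<\infty$.*
3. *$\mathcal G$ is learnable at rate $O(1/n)$ by Key-only models.*

*Moreover, the least depth at which $\mathcal S_d$ is learnable with coarse positions lies between $\lfloor d/2\rfloor$ and $2d+1$.*

Condition 1 assumes nothing about how the model works. Thus, whenever any mechanism achieves any polynomial rate, an additive FV with reweighted examples achieves rate $1/n$.

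To prove Theorem 4.1, we build prompts with $T+1$ levels of increasingly rare examples. In layer $t$, inner products between different tokens cannot distinguish level $t$ from the rarer levels. A head could still read a rare example by luck, but we show that only $\Gamma^{O(T)}$ of these positions receive substantial attention from any other position. Each layer therefore uncovers only one level, and the last level remains hidden. Appendices C and D give the proof.

## 5. Which pathway needs context? Keys do, and Values do not

In this section the number of positional codes is unrestricted.

**Theorem 5.1.** *Every depth-$T$ model of scale $\Gamma$ with context-free Keys has risk at least $\Gamma^{-5T-4}$ on $\mathcal S_4$. Queries and Values may be fully contextualized, all maps may depend on position, and any fixed set of attention edges between distinct positions may be removed.*

This includes rotary encodings. It also includes the uncontextualized ablation of Wang et al., in which examples cannot attend to one another. At polylogarithmic scale, such models need depth $\Omega(\log n/\log\log n)$ to reach a polynomial rate on $\mathcal S_4$. A Key-only model has risk at most $40/(n+1)$ with nine layers.

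**Proposition 5.2.** *If $\mathcal G$ has finite VC dimension, there is $c>0$ with the following property. For all sufficiently large $P\le n$, some five-layer model with $P$ positional codes, context-free Values, $m,L=O(1)$ and $\beta=O(\log n)$ has risk $O(P^{-c})$. The constants depend only on $\mathcal G$.*

Infinite VC dimension forces constant risk for every learner. So with unrestricted positions, the learnable families are exactly those of finite VC dimension, and none needs contextualized Values. The proposition also shows that $P=n^{o(1)}$ in Theorem 4.2 cannot be relaxed to $P=n^\epsilon$ for any $\epsilon>0$. Appendix E gives both proofs.

## 6. Discussion

**Informative examples.** In the two-task theorem of Wang et al., an example is informative if the tasks disagree on it. Theorem 3.1 uses a notion that works for general families: an example is informative if it corrects the task inferred so far. Theorem 5.1 shows that this comparison sometimes has to be made at the example's own position. No Query, however well informed, can make it through an inner product with a fixed Key.

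**Saturation.** Fix a sufficiently large depth, and let $P\le\Gamma$ with $C\log n\le\Gamma\le n$ for a large constant $C$. Our results give three cases for the best achievable risk.

| Task family | Best risk |
|---|---|
| Finite Littlestone dimension | $O(1/n)$ |
| Infinite Littlestone, finite VC dimension | $\Gamma^{-\Theta(1)}$ |
| Infinite VC dimension | $\Theta(1)$ |

In the middle row, further demonstrations carry information that the architecture cannot use.

**Other notions of learnability.** Finite Littlestone dimension also characterizes approximate differentially private PAC learning (Alon et al., 2022). With coarse positions, in-context, online and private learnability therefore coincide.

## 7. Conclusion

For bounded-depth transformers of subpolynomial scale with coarse positions, additive FVs with contextualized Keys learn every learnable family. Those families are exactly the online-learnable ones.

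**Limitations and future directions.**

1. The results concern what models can represent, with noiseless labels. They do not show that training finds the construction, and its MLPs may be large.
2. The lower bounds use worst-case distributions on large input spaces. At fixed depth, the space in Theorem 4.1 has size doubly exponential in $n\log n$. For Theorem 5.1 with position-independent Keys, inputs of $\mathrm{poly}(T,\Gamma)$ bits suffice.
3. Theorem 4.1 does not cover general relative positional encodings.
4. Theorem 5.1 removes context from Keys throughout the network. The patching experiments of Wang et al. change only what the last token reads.

## Appendix A. Further Discussion of Related Work

**Mechanisms.** The closest account is that of Raj and Reddy (2026). They propose that intermediate FVs steer the Keys of later layers, and show a benefit of depth for a tree-structured prior in linear attention with limited communication. Our results concern softmax attention of unlimited width and all binary task families. He et al. (2026) study context-free Values empirically. Anand et al. (2026) simulate online learners using continuous latent contexts.

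**Lower bounds.** Earlier depth lower bounds restrict width or precision (Chen et al., 2024; Yang et al., 2025), or concern linear regression (Gatmiry et al., 2024). Hsu and Xu (2026) prove a lower bound for one head followed by a Lipschitz readout. These works do not characterize the learnable families.

**Borrowed ideas.** Theorem 3.1 implements Littlestone's standard optimal algorithm, and retaining only an online learner's mistakes is classical (Floyd and Warmuth, 1995). The reduction to thresholds follows Alon et al. (2022). Shrinking the input domain round by round comes from parallel lower bounds (Fich et al., 1985). Lemma C.1 is a Hilbert-space analogue of the good-set argument of Malliaris and Shelah (2014). Feldman (2017) uses finite-field lines against statistical queries, and Hahn (2020) propagates sensitivity bounds through attention layers.

## Appendix B. Proof of Theorem 3.1

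**Selection rule.** For a finite set $S$ of examples, let $\mathcal G_S$ be the tasks consistent with it, and set $\mathrm{Ldim}(\emptyset)=-1$. Let $g_S(x)$ be a label $y$ maximizing $\mathrm{Ldim}(\mathcal G_{S\cup\{(x,y)\}})$. Starting from $S=\emptyset$, scan the prompt and *select* $z_i$, adding it to $S$, whenever $g_S(x_i)\ne y_i$.

The two labels cannot both preserve $\mathrm{Ldim}(\mathcal G_S)$, since their trees would join into a deeper tree. Each selection therefore lowers the dimension. At most $d$ examples are selected, and they are distinct because $g_S$ agrees with $S$.

**Lookups.** Any map $F$ from a $\Delta$-separated subset of a Hilbert space to a unit ball has a $(4/\Delta)$-Lipschitz extension that equals $F(c)$ within distance $\Delta/4$ of each point $c$. To build it, let $F(c)$ decay linearly to zero between distances $\Delta/4$ and $\Delta/2$. We call such an extension a *lookup*.

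**Attention.** Put $\Delta=(d+2)^{-2}$ and let $\psi$ be an orthonormal embedding of all tokens. Position $i$ holds $(\psi(z_i),b_i)$, where $b_i\in\{0,1\}$ is a flag. Initially only BOS is flagged. Every head has Query $1$, Key $b_j$ and Value $\psi(z_j)$.

Each output is within $2(n+1)e^{-\beta}=\Delta/4$ of the average Value over flagged positions up to $i$. If the flagged examples among them are distinct and form the set $S$, that average is

$$v_S=\frac{\psi(\mathrm{BOS})+\sum_{z\in S}\psi(z)}{1+|S|}.$$

The vectors $v_S$ with $|S|\le d$ are $1/(d+1)$-separated, so a lookup can act on $(z_i,b_i,S)$.

**Stages.** For $r=1,\dots,d$, assume that the flagged examples are exactly the first $r-1$ selected ones, or all of them if there are fewer. Apply two layers.

- *Propose.* An unflagged example reads $S$, and raises its flag if $|S|=r-1$ and $g_S(x_i)\ne y_i$. The earliest new flag is at the $r$-th selected position. If that position does not exist, no flag is raised.
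- *Prune.* The BOS coordinate of the output is within $\Delta/4$ of $1/(1+c_i)$, where $c_i$ counts flagged examples up to $i$. Keep a flag exactly when $c_i\le r$. Since $\frac1{r+1}-\frac1{r+2}\ge\Delta$, a ramp of slope $2/\Delta$ does this.

This preserves the assumption. In layer $2d+1$, the query reads the full selected set $S$ and outputs $g_S(x_{n+1})$.

**Risk.** Extend the examples to an infinite i.i.d. sequence, and let $\tau_k$ be the $k$-th selected position. The model errs exactly when $\tau_k=n+1$ for some $k\le d$.

Conditioned on the identities of the first $k$ selected examples, the gaps $G_1,\dots,G_k$ between their positions are independent geometric variables. A geometric variable satisfies $u\Pr(G=u)=up(1-p)^{u-1}\le1$ for every $u\ge1$. Conditioning also on all gaps except $G_j$ bounds each term in

$$(n+1)\Pr(\tau_k=n+1)=\sum_{j\le k}\mathbb E\big[G_j\mathbf 1\{\tau_k=n+1\}\big]$$

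by one. The error probability is thus at most $d(d+1)/(2(n+1))$, and each error costs $4$. ∎

## Appendix C. Constructing Hard Prompts

Let $\mathcal F$ be a family of maps from a finite set $\Omega$ to the unit ball. Given a reference subset of $\Omega$, write $\bar f$ for the mean of $f$ on that subset. A pair $(x,x')$ is **$\eta$-flat** if, for all $f,f'\in\mathcal F$,

$$\big|\langle f(x),f'(x')\rangle-\langle\bar f,\bar f'\rangle\big|\le\eta,\qquad \big|\langle f(x)-\bar f,\ f'(x')-\bar f'\rangle\big|\le\eta. \tag{1}$$

This relation is symmetric.

**Lemma C.1.** *For every $N\ge1$ and $\eta,\theta\in(0,1)$ there is $\kappa>0$ with the following property. Whenever $|\mathcal F|\le N$, there is a reference set $\Omega'\subseteq\Omega$ with $|\Omega'|\ge\kappa|\Omega|$ in which all but a $\theta$ fraction of ordered pairs are $\eta$-flat.*

*Proof.* Put $\xi=\eta/6$ and $\theta'=\min\{\xi,\theta/(3N^2)\}$. Maintain a current set and, for each $f$, a ball with center $c_f$ that contains its image. Start with $\Omega$ and unit balls.

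Suppose that for some $f$ and unit vector $w$, more than a $\theta'/2$ fraction of the current set satisfies $\langle w,f(x)-c_f\rangle>\xi$. Restrict to those points and replace $c_f$ by $c_f+\xi w$. The squared radius can be reduced by $\xi^2$, because

$$\|f(x)-c_f-\xi w\|^2\le\|f(x)-c_f\|^2-\xi^2.$$

After at most $N/\xi^2$ steps, the process stops at a set $\Omega'$ of density at least $\kappa=(\theta'/2)^{N/\xi^2}$.

For each $f$ and each $\|w\|\le1$, the quantity $|\langle w,f(x)-c_f\rangle|$ is now at most $1$ on $\Omega'$, and at most $\xi$ outside a $\theta'$ fraction. Hence $\|\bar f-c_f\|\le2\xi$, and $|\langle w,f(x)-\bar f\rangle|\le\eta/2$ outside a $\theta'$ fraction.

It follows that each of

$$\langle f(x)-\bar f,f'(x')\rangle,\qquad\langle f(x)-\bar f,\bar f'\rangle,\qquad\langle\bar f,f'(x')-\bar f'\rangle$$

exceeds $\eta/2$ in absolute value on at most a $\theta'$ fraction of pairs. These three bounds imply (1). A union bound over $f,f'$ completes the proof. ∎

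**Lemma C.2.** *Suppose that $\mathrm{Ldim}(\mathcal G)=\infty$, or that $\mathcal G=\mathcal S_d$ with $d\ge2r$. For all $s,N,\eta$, there are a finite $\Omega\subseteq\mathcal X$ and an $r$-round procedure as follows.*

*In round $t$, it receives a family $\mathcal F_t$ of at most $N$ maps from $\Omega$ to the unit ball, which may depend on earlier rounds. It returns a reference set $\Omega_t$ for $\mathcal F_t$ and three $s$-element blocks $A_t,B_t,C_t$. At the end:*

1. *All blocks are disjoint. Any two distinct points in blocks of rounds $t,\dots,r$ are $\eta$-flat for $\mathcal F_t$.*
2. *Two tasks $g^-,g^+\in\mathcal G$ are positive on $A_t$ and negative on $C_t$ for all $t<r$. In addition, $g^-$ is positive on $A_r$ and negative on $B_r$, while $g^+$ is positive on $B_r$ and negative on $C_r$.*

*Proof.* Maintain a current set, initially $\Omega$. In round $t$, apply Lemma C.1 to it with parameter $\theta_t$, obtaining $\Omega_t$ of relative density at least $\kappa_t$. The next current set will contain at least an eighth of $\Omega_t$.

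Choose $\theta_r,\dots,\theta_1$, in that order, so that

$$\theta_u\prod_{v>u}(8/\kappa_v)^2\le\frac1{1000\,rs^2}.$$

Every $\Omega_t$ then has density at least $\gamma=\prod_v(\kappa_v/8)$ in $\Omega$, and $\gamma$ does not depend on $\Omega$. Call a pair in $\Omega_t^2$ *bad* if its entries are equal or it is not flat for some $\mathcal F_u$ with $u\le t$. If $|\Omega|$ is large enough, at most a $1/(500s^2)$ fraction of pairs are bad.

Below we construct a set $R\subseteq\Omega_t$ with $|R|\ge|\Omega_t|/4$, and three random lists of $s$ points of $\Omega_t$. The joint law of any two entries will be at most $16$ times the uniform law on $\Omega_t^2$.

Given these, some two entries form a bad pair with probability at most $72/500$. The expected fraction of $\Omega_t$ forming a bad pair with some entry is at most $48/500$, so this fraction exceeds $1/8$ with probability at most $384/500$. Fix an outcome that avoids both events. Its lists are the blocks. The next current set consists of the points of $R$ that form no bad pair with any entry. This proves item 1, given the following constructions.

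*Infinite dimension.* We use Shelah's theorem, in the form proved by Alon et al. (2022). If $\mathrm{Ldim}(\mathcal G)=\infty$, there are arbitrarily large ordered finite sets $\Omega\subseteq\mathcal X$ such that every nonempty initial segment is the positive set of some task restricted to $\Omega$.

Split $\Omega_t$ into three consecutive intervals, each containing at least a quarter of its points. Sample the entries of $A_t,B_t,C_t$ independently and uniformly from the lower, middle and upper intervals. Let $R$ be the middle interval. The bound on joint laws holds, and

$$A_1<\dots<A_r<B_r<C_r<\dots<C_1$$

gives item 2.

*Subspaces.* Let $\Omega=\mathbb F_\nu^{3d}$, with $\nu$ a large power of two, and let $R=\Omega_t$. Draw three independent lines $\lambda\mapsto a+\lambda b$, with $a,b$ independent and uniform in $\Omega$. The $3\nu$ points indexed by lines and parameters are pairwise independent and uniform.

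Put $Z=\nu|\Omega_t|/(2|\Omega|)$. Condition on two events: each line has at least $Z$ parameters landing in $\Omega_t$, and the six new vectors together with those of earlier rounds are linearly independent. By Chebyshev's inequality and $6r\le3d$, their intersection has probability at least $1-12/(\gamma\nu)-6/\nu\ge1/2$.

On each line, choose $s$ distinct parameters uniformly among those landing in $\Omega_t$. Two specified entries take any given pair of values with probability at most

$$\frac{2\nu^2}{|\Omega|^2Z(Z-1)}\le\frac{16}{|\Omega_t|^2}.$$

For either sign, let $g^\pm$ be positive exactly on the span of the vectors $a,b$ of its $r$ positive blocks. This span has dimension $2r\le d$. By linear independence, it misses every other line. ∎

**The two hard distributions.** Given these blocks and $\rho\in(0,1)$, define distributions $D^-$ and $D^+$ on examples. Draw a *level* in $\{1,\dots,r\}$ with $\Pr(\text{level}\ge t)=\rho^{t-1}$, and an independent uniform label. Then draw the input uniformly from the following block.

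| | Label $+1$ | Label $-1$ |
|---|---|---|
| Level $t<r$ | $A_t$ | $C_t$ |
| Level $r$, under $D^-$ | $A_r$ | $B_r$ |
| Level $r$, under $D^+$ | $B_r$ | $C_r$ |

These distributions are realized by $g^-$ and $g^+$. Both put mass $\rho^{r-1}/2$ uniformly on $B_r$, where their labels are opposite.

## Appendix D. Proof of Theorem 4.1

Moving every logit by at most $\epsilon$ moves softmax weights by at most $2\epsilon$ in $\ell_1$, as one sees by differentiating. Hence, if all states entering a head move by at most $\epsilon$, its output moves by at most $5\Gamma^2\epsilon$.

Set

$$\Lambda=\Gamma^{5T},\qquad \eta=\delta=\Lambda^{-3},\qquad\rho=\Lambda^{-5},\qquad s=4(n+1)^2,\qquad r=T+1.$$

We run Lemma C.2 alongside the layers of the model.

### Step 1: A surrogate that uncovers one level per layer

Let $M_t$ consist of the query position and the example positions of level greater than $t$. The *template* $p_t$ records $M_t$, all example labels, and the inputs outside $M_t$. It involves only the blocks of the first $t$ rounds, and it determines $p_{t-1}$.

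We define functions $u_i^t$ on $\Omega$ that depend only on $p_t$ and are constant for $i\notin M_t$. Initially, $u_i^0(x)$ is the embedding of position $i$ with input $x$.

Suppose the functions $u^{t-1}_i$ are defined. For each head of layer $t$, put

$$q_i=Q\circ u_i^{t-1},\qquad k_i=K\circ u_i^{t-1},\qquad v_i=V\circ u_i^{t-1}.$$

Let $\mathcal F_t$ contain these functions for all heads, positions and possible templates $p_{t-1}$. Its size is at most $N=3m(n+2)(4sT+2)^n$. Round $t$ supplies $\Omega_t$, and hence the means $\bar q_i,\bar k_i,\bar v_i$. In the last round, take $\mathcal F_{T+1}=\emptyset$.

Let $\hat v_j=\bar v_j$ for $j\in M_t$, and $\hat v_j=v_j(x_j)$ otherwise. (For BOS, $x_0$ is arbitrary.) Define

$$w_{ij}=e^{\beta\langle\bar q_i,\bar k_j\rangle},\qquad\omega_i(x)=e^{\beta\langle q_i(x),k_i(x)\rangle},$$

$$\hat o_i(x)=\frac{\omega_i(x)v_i(x)+\sum_{j<i}w_{ij}\hat v_j}{\omega_i(x)+\sum_{j<i}w_{ij}}. \tag{2}$$

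For $i\in M_t$, set $u_i^t(x)=\Phi_t\big(u_i^{t-1}(x),\hat o_i^{(1)}(x),\dots,\hat o_i^{(m)}(x)\big)$. For $i\notin M_t$, let $u_i^t$ be the constant obtained by evaluating this expression at $x_i$. These functions depend only on $p_t$.

### Step 2: Surrogate states vary slowly along the prompt

Partition the example positions in $M_t$ by label and positional code. There are at most $2\Gamma$ classes. For each class, sum $\sup_x\|u_i^t(x)-u_{i'}^t(x)\|$ over consecutive members $i<i'$. Let $W_t$ be the largest such sum over all classes and templates. Then $W_0=0$. We claim that

$$1+W_t\le\Gamma^{5t}. \tag{3}$$

Fix a head and consecutive members $i<i'$. Write

$$D=\sup_x\|u_i^{t-1}(x)-u_{i'}^{t-1}(x)\|,\qquad Z(q,i)=\sum_{j<i}e^{\beta\langle q,\bar k_j\rangle}.$$

We turn $\hat o_i(x)$ into $\hat o_{i'}(x)$ in two moves.

First, replace $\bar q_i,\omega_i,v_i$ by their counterparts at $i'$, keeping the range $j<i$. Since $\|\bar q_i-\bar q_{i'}\|\le\Gamma D$, every logit moves by at most $2\Gamma^2D$. The output moves by at most $5\Gamma^2D$.

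Second, extend the range to $j<i'$. The output moves by at most twice the total weight of the added terms, which is at most

$$2\left(1-\frac{Z(\bar q_{i'},i)}{Z(\bar q_{i'},i')}\right)\le2\log\frac{Z(\bar q_{i'},i')}{Z(\bar q_{i'},i)}\le2\log\frac{Z(\bar q_{i'},i')}{Z(\bar q_i,i)}+2\Gamma^2D.$$

The logarithms on the right telescope along the class. Their sum is at most $2\beta+\log(n+1)\le3\Gamma$. The values of $D$ sum to at most $W_{t-1}$, because the class is a subsequence of a class in $M_{t-1}$. Summing over heads and applying $\Phi_t$ gives

$$W_t\le\Gamma\big(W_{t-1}+\Gamma(7\Gamma^2W_{t-1}+6\Gamma)\big).$$

Since $\Gamma\ge10$, this proves (3).

### Step 3: Few hidden positions receive substantial attention

Call an example position $j\in M_{t-1}$ *heavy in layer $t$* if, for some head and some $i>j$,

$$\frac{w_{ij}}{\sum_{j'<i}w_{ij'}}>\delta.$$

The set of heavy positions depends only on $p_{t-1}$.

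Fix a head and a class in $M_{t-1}$. Cut the class into consecutive runs, starting a new run whenever $\bar k_j$ is more than $1/\Gamma$ from the first Key of the current run. There are at most $1+\Gamma^2W_{t-1}$ runs.

Within a run, the weights $w_{ij}$ differ by a factor of at most $e^2$, for every $i$. Any position that sees the $a$-th member of a run also sees its earlier members. That member's share is therefore at most $e^2/a$, so each run contains at most $8/\delta$ heavy positions. By (3), the total over heads and classes is at most

$$\Gamma\cdot2\Gamma\cdot\Gamma^{2+5(t-1)}\cdot8/\delta\le2\Lambda/\delta.$$

Given $p_{t-1}$, each example position in $M_{t-1}$ remains in $M_t$ with probability $\rho$. Let $\mathcal E$ be the event that, for every $t\le T$, no position heavy in layer $t$ remains in $M_t$. Then

$$\Pr(\mathcal E^c)\le2T\rho\Lambda/\delta=2T/\Lambda\le1/8.$$

### Step 4: The surrogate tracks the model

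Suppose that $\mathcal E$ holds, the query lies in $B_r$, and all $n+1$ inputs are distinct. Let $\epsilon_t=\max_i\|h_i^t-u_i^t(x_i)\|$, so that $\epsilon_0=0$. We pass from a true head output to (2) in three moves.

1. Replace each $h_j^{t-1}$ by $u_j^{t-1}(x_j)$. This costs at most $5\Gamma^2\epsilon_{t-1}$.
2. For $j<i$, replace $\langle q_i(x_i),k_j(x_j)\rangle$ by $\langle\bar q_i,\bar k_j\rangle$. Inputs in $M_{t-1}$ are distinct and have level at least $t$, so (1) applies to them. Functions at other positions are constant, so (1) applies with any other point of level at least $t$ as their argument. This costs at most $2\Gamma\eta$.
3. For $j<i$ in $M_t$, replace $v_j(x_j)$ by $\bar v_j$. These positions are not heavy, so their current weights $\hat a_{ij}$ are at most $\delta$. The second inequality of (1) gives

$$\Big\|\sum_{j\in M_t,\ j<i}\hat a_{ij}\big(v_j(x_j)-\bar v_j\big)\Big\|^2\le4\delta+\eta.$$

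The last two costs sum to at most $3\sqrt\delta$. Therefore

$$\epsilon_t\le\Gamma\big(\epsilon_{t-1}+\Gamma(5\Gamma^2\epsilon_{t-1}+3\sqrt\delta)\big).$$

It follows that $\epsilon_t+\sqrt\delta\le\Gamma^5(\epsilon_{t-1}+\sqrt\delta)$, and so

$$\big|\hat y-\phi\big(u^T_{n+1}(x_{n+1})\big)\big|\le\Gamma\Lambda\sqrt\delta\le1/2. \tag{4}$$

### Step 5: The last level is not learned

Couple prompts from $D^-$ and $D^+$ so that they have the same levels, the same example labels, and the same inputs below level $r$. Give them the same uniform query from $B_r$. They share $p_T$, and hence share the surrogate prediction.

Each prompt contains a repeated input with probability at most $\binom{n+1}2/s\le1/8$. So with probability at least $1/2$, inequality (4) holds for both. Their predictions then differ by at most $1$ while their targets differ by $2$. The two squared errors sum to at least $1/2$.

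Under either distribution, the query falls in $B_r$ with probability $\rho^T/2$. The two expected losses therefore sum to at least $\rho^T/8$. One of them is at least $\Gamma^{-25T^2}/16\ge\Gamma^{-27T^2}$. ∎

## Appendix E. Proofs for Section 5

### Proof of Theorem 5.1

Write $k_j(x,y)$ for the context-free Key at position $j$. Apply Lemma C.2 with $r=2$, $s=4(n+1)^2$ and $\eta=1/(2\Gamma^2)$. Let $\mathcal F_1$ contain the maps $k_j(\cdot,y)$ for all layers, heads, example positions and labels. Let $\mathcal F_2=\emptyset$, and set $\rho=\Gamma^{-5T-2}/4$.

Draw a *base prompt* with $n$ level-one examples and a uniform query from $B_2$. Its inputs are distinct with probability at least $1/2$. Fix such a prompt. For either sign, replace each example independently with probability $\rho$ by a fresh level-two example of $D^\pm$ with the same label. Averaged over all base prompts, this yields $n$ i.i.d. examples from $D^\pm$.

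**Changing the Keys.** Fix a head and a position $i$, and let $w$ be its Query in the base run. Call $(j,x)$ *exceptional* if the centered vector $k_j(x,y_j)-\overline{k_j(\cdot,y_j)}$ has inner product with $w$ exceeding $1/\Gamma$ in absolute value.

Consider $J$ exceptional pairs whose inputs are distinct points of the blocks. Sum their centered vectors with the signs of these inner products. By (1),

$$J^2/\Gamma^2\le4J+\eta J^2,$$

so $J\le8\Gamma^2$. Thus at most $8\Gamma^2$ base examples are exceptional. At each position, at most $8\Gamma^2$ of the $s$ possible replacements are exceptional. The probability that some replacement removes or introduces an exceptional pair is at most $8\Gamma^2\rho(1+n/s)\le9\Gamma^2\rho$.

Hold the Query and the self-attention logit fixed, and update the other Keys. Outside the event just bounded, each replaced logit moves by at most $2$. The weights then move in $\ell_1$ by at most $2(e^2-1)\le13$ times the base attention on replaced positions. Overall, their expected change is at most

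$$18\Gamma^2\rho+13\rho\le19\Gamma^2\rho.$$

**Propagation.** Let $\Delta_t$ be the maximum over positions of the expected distance between the perturbed and base states. Then $\Delta_0\le2\Gamma\rho$.

Updating the Query and the self-attention logit changes the weights by at most a further $4\Gamma^2\Delta_{t-1}$ in expectation. The change in Values, averaged with the fixed base weights, contributes at most $\Gamma\Delta_{t-1}$. Hence

$$\Delta_t\le\Gamma\big(\Delta_{t-1}+\Gamma(5\Gamma^2\Delta_{t-1}+19\Gamma^2\rho)\big),$$

which gives $\Delta_t\le2\rho\,\Gamma^{5t+1}$.

For either sign, the expected prediction is therefore within $1/2$ of the base prediction. The targets are opposite, so by Jensen's inequality the two conditional mean squared errors sum to at least $1/2$. Since $B_2$ has mass $\rho/2$, one distribution has expected loss at least $\rho/16\ge\Gamma^{-5T-4}$. ∎

### Proof of Proposition 5.2

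We use the compression theorem of Moran and Yehudayoff (2016). For a family of finite VC dimension, there are an integer $k$, a finite set $I$, and hypotheses $g_{u,b}$ indexed by sequences $u$ of at most $k$ examples and by $b\in I$. Every realizable sample agrees with $g_{u,b}$ for some subsequence $u$ of that sample and some $b$.

A *candidate* $\sigma$ names at most $k$ of the first $r$ positions and an element of $I$. It defines a hypothesis $g_\sigma$. There are $O(r^k)$ candidates, and at least one fits the first $r$ examples.

After those $r$ positions, reserve one *worker* position for each pair $(\sigma,j)$ with $j\le r$. Then reserve one *checker* position for each $\sigma$. With $r=\Theta(P^{1/(k+1)})$, all of these positions can have distinct codes, while the unused positions share one code.

Each state holds one-hot encodings of its token, its code and a discrete register. Every Value is the normalized pair of token and code encodings, so it is context-free. Queries and Keys are lookups of the state. With $\beta=O(\log n)$, a head approximates the uniform average over matching Keys to any fixed accuracy. The five layers act as follows.

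1. Worker $(\sigma,j)$ uses $k+1$ heads with positional Queries and Keys to read $z_j$ and the examples named by $\sigma$. It raises a flag if $g_\sigma(x_j)\ne y_j$.
2. Take orthonormal vectors $e_0$ and $e_\sigma$. BOS presents Key $e_0$, flagged workers for $\sigma$ present $e_\sigma$, and all other Keys are zero. Checker $\sigma$ uses Query $(e_0+e_\sigma)/\sqrt2$. Its weight on BOS is near $1$ if none of its workers is flagged, and at most $1/2$ otherwise. It raises its flag in the first case.
3. The pruning layer of Appendix B keeps only the first flagged checker.
4. The query attends to that checker and learns $\sigma$ from its code.
5. The query reads the examples named by $\sigma$ and outputs $g_\sigma(x_{n+1})$.

Every update is a lookup or a ramp with constant separation, so $L=O(1)$.

A fixed candidate has error above $\epsilon$ while fitting the first $r$ examples with probability at most $(1-\epsilon)^{r-k}$. A union bound over the candidates gives risk $O(\log r/r)$. This is $O(P^{-c})$ for any $c<1/(k+1)$. ∎
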